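# The Asymptotically Exact Cost of Differential Privacy in Nash Equilibrium Seeking for Quadratic Network Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately the players of a linear quadratic network game can compute its Nash equilibrium $\mathbf a^*=(\mathbf I-\mathbf G)^{-1}\mathbf b$ when every message is overheard. Both the marginal payoffs $\mathbf b$ and the influence matrix $\mathbf G$ must remain $\epsilon$-differentially private under $\ell_1$ adjacency $\mu$. Let $\sigma=\mu/\epsilon$. For every game with $\mathbf I-\mathbf G$ nonsingular, we show that the local minimax mean-square error is**

$$(2+o(1))\,\sigma^2\sum_{i=1}^n\max\{1,\|\mathbf a^*_{-i}\|_\infty^2\}\,\|(\mathbf I-\mathbf G)^{-1}\mathbf e_i\|^2$$

**as $\sigma\to0$, provided that $\epsilon$ is negligible compared with an effective number of players. A distributed residual correction algorithm attains this error with a privacy budget independent of the horizon. The lower bound covers all interactive algorithms whose output is determined by the messages. For uniformly stable games with bounded equilibria, the formula holds uniformly in the number $n$ of players once $\sigma\ln^9(n/\sigma)\to0$. For these games and for well-conditioned strongly monotone games with bounded equilibria, the error per player is $O(\sigma^2)$ for all $n$ and $\sigma$. In contrast, for $\epsilon\le1$ and fixed $\sigma\le 1$, algorithms that perturb the data only once have worst-case error per player above an absolute constant in large networks.**

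***Index Terms*—Differential privacy, distributed computation, linear quadratic network game, minimax error.**

## I. Introduction

Linear quadratic games are a standard model of peer effects in social and economic networks [2]. Their equilibrium depends on what each player gains from her own action and on how strongly the others influence her. Both kinds of information can be sensitive, and both shape the messages exchanged in a distributed computation of the equilibrium.

Wang, Ding, Leng, Ren and Shi [1] formulated this problem in terms of differential privacy [3] and gave upper bounds on the error of three algorithms. Their bounds leave open how much error privacy actually forces. We answer this question in the small-noise regime, for each game and with the exact leading constant.

### A. Related Work

When only $\mathbf b$ is private, [1, Algorithm 1] perturbs it once and runs a distributed gradient method. When $\mathbf G$ is private too, [1, Algorithm 2] needs noise that grows with the horizon. Theorems 5 and 6 of [1] state a horizon-free guarantee for a third algorithm. For bounded $\|\mathbf G\|$, the error bound stated there is at least of order $(n^6\|\mathbf a^*\|^2+n^3)\sigma^2$. Moreover, that algorithm projects onto a set that depends on $\mathbf G$, and this discloses $\mathbf G$ (Remark 1).

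Chen and Shi [4] perturb the payoffs once with truncated Laplace noise placed on the existing links, and obtain approximate differential privacy. Private equilibrium seeking has also been studied for aggregative games [5], [6] and with compressed messages [7]. Liu, Farina and Ozdaglar [8] give algorithms and impossibility results for polymatrix games. Clipped noisy iterations were used to estimate Katz centrality under edge local privacy in [9], and the value of interaction for subgraph counting in that model is studied in [10]. To our knowledge, none of these works identifies the optimal error for the problem of [1].

Several of our tools have earlier sources. Spending a small share of the resources on a pilot estimate is the idea behind the two-step private estimators of Duchi and Ruan [11] and Steinberger [12]. Our correction step is a private form of classical iterative refinement [13]. Local minimax benchmarks for privacy appear in [11], [14]. Koufogiannis, Han and Pappas [15] proved that Laplace noise is optimal among additive input-independent noises for identity queries under Lipschitz privacy. Our converse uses the product structure of transcripts, which comes from communication complexity and was applied to privacy in [16].

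### B. Contributions

*Algorithm:* The players compute a rough equilibrium, publish one accurate residual each, and then solve for a small correction. Almost all of the privacy budget goes to the residuals. Privacy holds for all data and all horizons (Theorem 2). For well-conditioned stable or strongly monotone games with bounded equilibria, the error is $O(n\sigma^2)$ (Theorem 3 and Corollary 1).

*Privacy vs Accuracy:* As $\sigma\to0$, with $\epsilon$ negligible compared with the effective number of players, the algorithm is locally minimax optimal including the constant (Theorems 4 and 5). In this regime, if all equilibrium actions lie in $[0,1]$, hiding the network adds no first-order error to the cost of hiding $\mathbf b$ alone (Theorem 1).

*Necessity of Interaction:* For $\epsilon\le1$ and $500/n\le\sigma\le1$, every one-shot perturbation has worst-case error $\Omega(n\min\{1,\sigma\ln(n\sigma)\})$ on a class of games where our error is $O(n\sigma^2)$ (Theorem 6).

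### C. Paper Outline

Section II sets up the problem. Section III treats private marginal payoffs, and Section IV adds private influences. Section V contains the proofs, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Absolute values, positive parts $(\cdot)_+$ and inequalities act entrywise. The vector $\mathbf x_{-i}$ is $\mathbf x$ without its $i$th entry, and $\mathbf e_i$ is the $i$th unit vector. The map $\Pi_B$ clips each entry to $[-B,B]$. A standard Laplace variable has density $e^{-|x|}/2$ and variance $2$.

## II. Problem Formulation

### A. Quadratic Network Games

There are $n\ge2$ players, and player $i$ has payoff
$$b_ia_i-\tfrac12a_i^2+\sum_{j\ne i}g_{ij}a_ia_j .$$
She knows $\mathcal D_i=(b_i,(g_{ij})_{j\ne i})$. Write $\mathcal D=(\mathbf b,\mathbf G)$, with $g_{ii}=0$. Let $\mathbf H=\mathbf I-\mathbf G$ have rows $\mathbf h_i^\top$. When $\mathbf H$ is nonsingular, let $\mathbf M=\mathbf H^{-1}$ have columns $\mathbf m_i$.

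The target is $\mathbf a^*=\mathbf M\mathbf b$. It is the Nash equilibrium when actions are real. With nonnegative actions it is an equilibrium whenever $\mathbf a^*\ge0$, in particular under the conditions $\mathbf b\ge0$ and $\mathbf M\ge0$ of [1].

### B. Distributed Computing with Differential Privacy

The players communicate over a public connected graph. A *distributed algorithm* is a finite schedule of messages with values in Euclidean spaces. The law of each message is determined by its sender's data and the earlier messages. This includes players who store independent private random numbers, since these can be integrated out. There are no secret channels or shared secret keys.

The eavesdropper sees the whole transcript $Y$. The output $\hat{\mathbf a}$ is a function of $Y$, as it is whenever players transmit their states.

**Definition 1** ([1]). *An algorithm is private on a set $\mathbb D$ if $\mathbb P_{\mathcal D}(Y\in S)\le e^\epsilon\,\mathbb P_{\mathcal D'}(Y\in S)$ for all measurable $S$ and all $\mathcal D,\mathcal D'\in\mathbb D$ with $\sum_i\|\mathcal D_i-\mathcal D_i'\|_1\le\mu$.*

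Throughout, $\sigma=\mu/\epsilon$.

### C. The Accuracy Benchmark

A constant output is private and has no error on one particular game. We therefore measure the difficulty of a game over a neighborhood
$$\mathbb U(\mathcal D,W)=\{\mathcal D':\|\mathcal D_i'-\mathcal D_i\|_1\le W\text{ for all }i\}.$$
The *local minimax error* is
$$\mathcal R(\mathcal D)=\inf\ \sup_{\mathcal D'\in\mathbb U(\mathcal D,\sigma^{2/3})}\mathbb E_{\mathcal D'}\|\hat{\mathbf a}-\mathbf a^*(\mathcal D')\|^2 .$$
The infimum is over all algorithms that are private on this neighborhood, including those designed with knowledge of $\mathcal D$. We will express $\mathcal R$ through
$$c_i=\max\{1,\|\mathbf a^*_{-i}\|_\infty\},\qquad \Phi=2\sum_ic_i^2\|\mathbf m_i\|^2,\qquad \nu=\frac{\sum_ic_i^2\|\mathbf m_i\|^2}{\max_ic_i^2\|\mathbf m_i\|^2}.\tag{1}$$
We call $\nu\in[1,n]$ the *effective number of players*.

## III. Marginal Payoff Privacy

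Suppose first that $\mathbf G$ is public. This case provides the baseline for the cost of hiding the network.

**Theorem 1.** *Fix $\mathbf G$ with $\mathbf H$ nonsingular, and let $\nu_0=\|\mathbf M\|_F^2/\max_i\|\mathbf m_i\|^2$.*

*(i) Run Algorithm 1 of [1] with noise scale $\sigma$ and a step size allowed by [1, Theorem 2]. The mean-square error of every player's state converges to exactly $2\sigma^2\|\mathbf M\|_F^2$.*

*(ii) If $\epsilon\le\nu_0$, every algorithm that is private on $\{\mathbf b\ge0\}$ satisfies*
$$\sup_{\mathbf b\ge0}\mathbb E\|\hat{\mathbf a}-\mathbf a^*\|^2\ge\big(1-2\sqrt{\epsilon/\nu_0}\big)\,2\sigma^2\|\mathbf M\|_F^2 .$$

Thus the first algorithm of [1] is asymptotically optimal when $\epsilon=o(\nu_0)$. Some restriction on $\epsilon$ is necessary. For $\epsilon\ge n$, each player can use the staircase mechanism [17] with budget $\epsilon/n$. Its variance is $O(\mu^2e^{-2\epsilon/(3n)})$, which is $o(\sigma^2)$ when $\epsilon/(n\ln n)\to\infty$.

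## IV. Marginal-Payoff and Social-Influence Privacy

From now on, both $\mathbf b$ and $\mathbf G$ are private.

**Remark 1.** Algorithm 3 of [1] does not protect $\mathbf G$. By [1, (33)], the projected matrix $\mathbf K_{\boldsymbol\eta_i}$ in its update is a positive multiple of $\mathbf h_i\mathbf h_i^\top$. Subtracting the first two updates of player $i$, the eavesdropper obtains $\mathbf K_{\boldsymbol\eta_i}(\mathbf y_i(1)-\mathbf y_i(0))$. Since $\mathbf y_i(1)$ contains continuous additive noise, this is almost surely a nonzero multiple of $\mathbf h_i$. The $i$th entry of $\mathbf h_i$ is $1$, so $\mathbf h_i$ is recovered exactly. Hence [1, Theorem 5] does not hold as stated. Our results do not depend on this observation.

### A. The Algorithm

To *publish* a number, a player floods it through the communication graph. This takes at most as many rounds as the diameter of the graph.

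The public parameters are $\ell,K,L\ge1$, a budget share $\eta\in(0,1/6]$, and a nonzero matrix $\mathbf P$. They determine
$$T=\lceil KL\rceil,\qquad\lambda=T\sigma/\eta,\qquad\delta=K^2\|\mathbf P\|\lambda,\qquad\tau=24\,\ell L\delta .$$
Below, all $\xi$ and $\zeta$ are fresh independent standard Laplace variables.

**Procedure** $\mathrm{Solve}(\mathbf v,B)$, where player $i$ knows $v_i$. Set $\mathbf x_0=0$. For $t=0,\dots,T-1$, player $i$ publishes
$$u_i(t)=v_i-\mathbf h_i^\top\mathbf x_t+\lambda B\,\xi_i(t),$$
and all players compute $\mathbf x_{t+1}=\Pi_B(\mathbf x_t+\mathbf P\mathbf u(t))$. Return $\mathbf x_T$.

---

**Algorithm 1** Privacy-Preserving Distributed Residual Correction

0. *(Optional: learn $\mathbf P$.)* Player $i$ publishes $g_{ij}+(\sigma/\eta)\xi_{ij}$ for all $j\ne i$. Form $\hat{\mathbf G}$ by setting to zero the values of magnitude at most $4L\sigma/\eta$. Set $K=2$ and $\mathbf P=(\mathbf I-\hat{\mathbf G})^{-1}$, or $\mathbf P=\mathbf I$ if the inverse does not exist.
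1. *(Pilot.)* Compute $\hat{\mathbf x}=\Pi_\ell(\mathrm{Solve}(\mathbf b,2\ell))$ and $\hat c_i=\max\{1,\|\hat{\mathbf x}_{-i}\|_\infty\}$.
2. *(Residual.)* Player $i$ publishes $r_i=b_i-\mathbf h_i^\top\hat{\mathbf x}+\dfrac{\sigma\hat c_i}{1-3\eta}\,\zeta_i$.
3. *(Correction.)* Compute $\mathbf d=\mathrm{Solve}(\mathbf r,\tau)$.

**Output:** $\hat{\mathbf a}=\Pi_\ell(\hat{\mathbf x}+\mathbf d)$ at every player.

---

Steps 1–3 publish $2T+1$ numbers per player. Step 2 measures the pilot error afresh, so that error cancels in the output. Step 3 applies the private rows only to vectors with entries at most $\tau$, so it needs very little noise.

### B. Privacy and Accuracy

**Theorem 2.** *For every choice of the parameters, Algorithm 1 is private on the set of all real data $(\mathbf b,\mathbf G)$. This remains true however long the players continue to exchange functions of the published numbers.*

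Accuracy requires two assumptions.

**Assumption 1.** $\mathbf H$ is nonsingular and $\|\mathbf a^*\|_\infty\le\ell$.

**Assumption 2.** With $\rho=1-1/K$, the matrix $\mathbf N=\mathbf I-\mathbf P\mathbf H$ satisfies either (a) $\|\mathbf N\|\le\rho$, or (b) $|\mathbf N|\boldsymbol\omega\le\rho\boldsymbol\omega$ for some $\boldsymbol\omega\in[1,K]^n$.

The players need not know $\boldsymbol\omega$.

**Theorem 3.** *Let $\mathbf P$ be fixed, let Assumptions 1 and 2 hold, and let $\delta\le1/(12L)$. Then*
$$\big(\mathbb E\|\hat{\mathbf a}-\mathbf a^*\|^2\big)^{1/2}\le\frac{\sigma}{1-3\eta}\Big(2\sum_i\bar c_i^{\,2}\|\mathbf m_i\|^2\Big)^{1/2}+\sqrt n\,K\ell\,\big(34L\delta^2+7K^2e^{-L}\big),\tag{2}$$
*where $\bar c_i=\min\{\ell,\ c_i+\ell(8L\delta+3K^2\sqrt n\,e^{-L})\}$.*

The next lemma gives three ways to meet Assumption 2. The last one applies to every nonsingular game.

**Lemma 1.** *(i) (Stable games.) If $|\mathbf G|$ has spectral radius below $1$ and $\|(\mathbf I-|\mathbf G|)^{-1}\|_\infty\le K$, then (b) holds with $\mathbf P=\mathbf I$. This includes every game with $\mathbf G\ge0$, $\mathbf M\ge0$ and $\|\mathbf M\|_\infty\le K$.*

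*(ii) (Strongly monotone games.) If $\mathbf x^\top\mathbf H\mathbf x\ge\alpha\|\mathbf x\|^2$ for all $\mathbf x$, with $\alpha>0$, and $\|\mathbf H\|\le\Lambda$, then (a) holds with $\mathbf P=(\alpha/\Lambda^2)\mathbf I$ and $K=2\Lambda^2/\alpha^2$.*

*(iii) (Nonsingular games.) Let each row and column of $\mathbf G$ have at most $\Delta$ nonzero entries. If $L\ge\ln n$ and $24\Delta\|\mathbf M\|L\sigma\le\eta$, then with probability at least $1-e^{-2L}$, Step 0 returns a matrix $\mathbf P$ that satisfies (a) with $K=2$ and has $\|\mathbf P\|\le\frac32\|\mathbf M\|$.*

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\|\mathbf P\|\le p$. There are $C,\sigma_0>0$, depending only on $K$ and $p$, with the following property. For $\sigma\le\sigma_0$, the choice $\eta=\sigma^{1/3}$, $L=2\ln(1/\sigma)$ gives*
$$\big(\mathbb E\|\hat{\mathbf a}-\mathbf a^*\|^2\big)^{1/2}\le\ell\sigma\Big(\sqrt2\,\|\mathbf M\|_F+C\sqrt n\,\sigma^{1/3}\ln^3(1/\sigma)\Big).$$
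*With this choice for $\sigma\le\sigma_0$ and any choice otherwise, $\mathbb E\|\hat{\mathbf a}-\mathbf a^*\|^2\le Cn\ell^2\sigma^2$ for all $n$ and $\sigma$.*

For comparison, the bound in [1, Theorem 6] is at least $2\sigma^2(n^4\|\mathbf a^*\|^2+n)\,s^2/(1-\bar\alpha)^2$, where $s$ is the step size. By [1, (7), (12)], $1-\bar\alpha=O(s/n)$ when $\|\mathbf H\|$ is bounded. This gives the order quoted in Section I.

### C. Optimality

**Theorem 4.** *Let $\mathbf H$ be nonsingular, $\kappa=\|\mathbf M\|_\infty$ and $c=\max_ic_i$. Suppose that $\epsilon\le\nu$ and $\sigma\le W\le1/(2\kappa)$. Every algorithm that is private on $\mathbb U(\mathcal D,W)$ satisfies*
$$\sup_{\mathcal D'\in\mathbb U(\mathcal D,W)}\big(\mathbb E\|\hat{\mathbf a}-\mathbf a^*(\mathcal D')\|^2\big)^{1/2}\ge\sigma\sqrt\Phi\,\Big(1-2\sqrt{\frac\epsilon\nu}-\frac{6\sigma}W\Big)_+^{1/2}-2\sqrt n\,\kappa^2cW^2 .$$
*If $\mathcal D$ satisfies $\mathbf b\ge0$ and $\mathbf M\ge0$, the neighborhood may be restricted to games that do so too.*

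Combining the two bounds gives our main result.

**Theorem 5.** *The inequalities*
$$1-2\sqrt{\epsilon/\nu}-C\sigma^{1/3}\ \le\ \frac{\mathcal R(\mathcal D)}{\sigma^2\Phi}\ \le\ 1+C\sigma^{1/3}\ln^q(n/\sigma)\tag{3}$$
*hold in each of the following cases, and Algorithm 1 attains the upper bound.*

*(i) $\mathcal D$ is any game with $\mathbf H$ nonsingular, $q=4$, and $\sigma$ is sufficiently small. Here $C$ and the threshold on $\sigma$ depend on $\mathcal D$, but the parameters of the algorithm are chosen from $n$ and $\sigma$ alone, with $\mathbf P$ learned in Step 0.*

*(ii) $\mathcal D$ is stable as in Lemma 1(i) with constant $K_0$, $\|\mathbf a^*\|_\infty\le\ell_0$, $q=3$, $\sigma\le1$, and $\sigma\ln^9(n/\sigma)$ is sufficiently small. Here $C$ and the threshold depend only on the public bounds $K_0$ and $\ell_0$.*

In particular, $\mathcal R(\mathcal D)=(1+o(1))\sigma^2\Phi$ in these limits whenever $\epsilon=o(\nu)$. For a fixed game this condition means $\epsilon\to0$. For symmetric $\mathbf G$ in case (ii), the norms $\|\mathbf m_i\|$ lie between $1/(1+K_0)$ and $K_0$, so $\epsilon=o(n)$ suffices. If $\|\mathbf a^*\|_\infty\le1$, then $\Phi=2\|\mathbf M\|_F^2$, which is the constant of Theorem 1.

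### D. One-Shot Perturbation

Call an algorithm *one-shot* if each player independently publishes one randomized function of her own data and never uses the data again. Any method that perturbs the payoffs locally, publishes them, and solves the perturbed game is of this kind.

Let $\mathbb D_0$ be the set of games with $\mathbf b\in[0,\frac12]^n$, $\mathbf G\ge0$ and $\|\mathbf G\|_\infty\le\frac12$. Corollary 1 applies to $\mathbb D_0$ with $\mathbf P=\mathbf I$, $K=2$ and $\ell=1$. It gives error at most $Cn\sigma^2$ for an absolute constant $C$.

**Theorem 6.** *Let $\epsilon\le1$ and $500/n\le\sigma\le1$. Every one-shot algorithm that is private on $\mathbb D_0$ satisfies*
$$\sup_{\mathcal D\in\mathbb D_0}\mathbb E\|\hat{\mathbf a}-\mathbf a^*\|^2\ge\frac n{1600}\min\{1,\sigma\ln(n\sigma)\}.$$

## V. Proofs of Statements

### A. Proof of Theorem 1

The following lemma is also the basis of Theorem 4.

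**Lemma 2.** *Fix a game and one scalar parameter of each player. Let $\mathcal D(\mathbf t)$ be obtained by adding $t_i\in[0,W]$ to the parameter of player $i$, where $W\ge\sigma$. Let $\mathbf v_1,\dots,\mathbf v_n$ be nonzero vectors. Put $A=\sum_i\|\mathbf v_i\|^2$ and $\bar\nu=A/\max_i\|\mathbf v_i\|^2$, and suppose $\epsilon\le\bar\nu$. There is a finitely supported prior on $\mathbf t$ such that, for every algorithm private on this family and every function $\psi$,*
$$\mathbb E\Big\|\psi(Y)-\sum_it_i\mathbf v_i\Big\|^2\ge2\sigma^2A\Big(1-2\sqrt{\epsilon/\bar\nu}-\frac{6\sigma}W\Big).$$

*Proof.* Let $k=\lceil\sqrt{\epsilon\bar\nu}\rceil\le n$ and $\beta=\epsilon/k\le\sqrt{\epsilon/\bar\nu}\le1$. Let the $t_i$ be independent and uniform on the multiples of $\sigma\beta=\mu/k$ in $[0,W]$. This grid has $Q\ge2$ points, and $Q\sigma\beta\ge W$.

*Step 1: the posterior is a product.* Replace the conditional law of each message by its average over the sender's grid values. This defines a reference law for the transcript. With respect to it, the transcript under $\mathbf t$ has density $\prod_if_i(y,t_i)$, where $f_i$ is the product of the conditional densities of the messages of player $i$. Hence the $t_i$ are independent given $Y$. With $\hat t_i=\mathbb E[t_i\mid Y]$, it follows that
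$$\mathbb E\Big\|\psi(Y)-\sum_it_i\mathbf v_i\Big\|^2\ge\sum_i\|\mathbf v_i\|^2\,\mathbb E(t_i-\hat t_i)^2 .\tag{4}$$

*Step 2: few players are exposed.* By privacy, for almost every $y$, the densities at any two grid vectors within $\ell_1$ distance $\mu$ differ by a factor at most $e^\epsilon$. In particular, the density vanishes either on the whole grid or nowhere on it. We discard the transcripts of the first kind.

Call player $i$ *exposed* at $y$ if $f_i(y,\cdot)$ changes by a factor greater than $e^\beta$ between some two consecutive grid points. Suppose $k$ players were exposed. Moving each of them across such a pair, in the direction that increases $f_i$, would change $\mathbf t$ by $\mu$ in $\ell_1$. It would multiply the density by more than $e^{k\beta}=e^\epsilon$, a contradiction. So at most $k-1$ players are exposed. If $\pi_i$ is the probability that $i$ is not exposed, then
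$$\sum_i\pi_i\|\mathbf v_i\|^2\ge A\Big(1-\frac{k-1}{\bar\nu}\Big)\ge A\big(1-\sqrt{\epsilon/\bar\nu}\big).\tag{5}$$

*Step 3: unexposed players have heavy posterior tails.* Fix $u>0$ and let $s=\lceil u/(\sigma\beta)\rceil$. Consider the pairs $(y,t_i)$ for which $i$ is not exposed and $t_i$ is not among the $s$ lowest or $s$ highest grid points. They have probability at least $\pi_i-2s/Q$.

Move $t_i$ by $s$ grid steps away from $\hat t_i(y)$, upward in case of a tie. For fixed $y$ this map is injective, and it multiplies the joint density of $(y,t_i)$ by at least $e^{-\beta s}$. Every image satisfies $|t_i-\hat t_i|\ge u$. Since $u/\sigma\le\beta s\le u/\sigma+\beta$,
$$\mathbb P(|t_i-\hat t_i|\ge u)\ge e^{-\beta s}\Big(\pi_i-\frac{2s}Q\Big)\ge e^{-u/\sigma}\Big(e^{-\beta}\pi_i-\frac{2(u+\sigma)}W\Big).$$
Integration against $2u\,du$ gives $\mathbb E(t_i-\hat t_i)^2\ge2\sigma^2(e^{-\beta}\pi_i-6\sigma/W)$. Substitute this in (4), and use (5) and $e^{-\beta}\ge1-\sqrt{\epsilon/\bar\nu}$. $\square$

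For part (ii) of the theorem, apply Lemma 2 with $\mathbf b=\mathbf t$ and $\mathbf v_i=\mathbf m_i$, and let $W\to\infty$.

For part (i), the algorithm is an affine recursion driven by $\mathbf b+\sigma\boldsymbol\xi$. Its linear part has norm below $1$ by [1, Lemma 2]. At its fixed point, every player holds $\mathbf M(\mathbf b+\sigma\boldsymbol\xi)$. The states therefore converge to this vector in mean square, and $\mathbb E\|\sigma\mathbf M\boldsymbol\xi\|^2=2\sigma^2\|\mathbf M\|_F^2$. $\square$

### B. Proof of Theorem 2

Fix the values of all published numbers. This fixes $\mathbf P$, all iterates and all noise scales, since each is a function of numbers published earlier. The joint density is a product of Laplace densities, and only their centers depend on the data. Shifting a center by $z$ changes the logarithm of a Laplace density of scale $s$ by at most $|z|/s$.

Let $z_i=\|\mathcal D_i-\mathcal D_i'\|_1$. Player $i$ contributes at most the following amounts to the log-likelihood ratio.

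- Step 0 contributes $\eta z_i/\sigma$.
- In Step 1, each of the $T$ centers moves by at most $2\ell z_i$ and the scale is $2\ell\lambda$. The total is $\eta z_i/\sigma$.
- In Step 2, the center moves by at most $\hat c_iz_i$, because $g_{ii}=0$. This contributes $(1-3\eta)z_i/\sigma$.
- In Step 3, $\mathbf r$ is already public. Each of the $T$ centers moves by at most $\tau z_i$ and the scale is $\tau\lambda$. The total is $\eta z_i/\sigma$.

The sum over all players is at most $\sum_iz_i/\sigma\le\epsilon$. All other messages are functions of the published numbers. $\square$

### C. Proof of Theorem 3

Say that a random variable has *width* $s$ if it equals $\sum_k\alpha_k\xi_k$ for independent standard Laplace variables $\xi_k$ and constants with $\sum_k\alpha_k^2\le s^2$.

**Lemma 3.** *If $w$ has width $s$, then $\|w\|_{L^2}\le\sqrt2\,s$, and $\|(|w|-B)_+\|_{L^2}\le3s\,e^{-B/(4s)}$ for all $B\ge0$.*

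*Proof.* The first claim is immediate. Next, $\mathbb Ee^{\pm w/(2s)}=\prod_k(1-\alpha_k^2/(4s^2))^{-1}\le4/3$. Also $y^2\le(4s/e)^2e^{y/(2s)}$ for $y\ge0$. Thus
$$\mathbb E(|w|-B)_+^2\le\tfrac83(4s/e)^2e^{-B/(2s)}\le9s^2e^{-B/(2s)}.\qquad\square$$

According to the case of Assumption 2, define for random vectors
$$\|\mathbf v\|_*=\big(\mathbb E\|\mathbf v\|^2/n\big)^{1/2}\ \text{ in case (a)},\qquad \|\mathbf v\|_*=\max_i\|v_i\|_{L^2}/\omega_i\ \text{ in case (b)}.$$
Both norms are monotone in $|\mathbf v|$, and both satisfy
$$\|\mathbf N\mathbf v\|_*\le\rho\|\mathbf v\|_*,\qquad\|\mathbf v\|_*\le\max_i\|v_i\|_{L^2},\qquad(\mathbb E\|\mathbf v\|^2)^{1/2}\le K\sqrt n\,\|\mathbf v\|_* .\tag{6}$$
In case (b), the first inequality follows from Minkowski's inequality.

Every row of $\mathbf N^k\mathbf P$ has Euclidean norm at most $K\rho^k\|\mathbf P\|$. In case (a) this is clear. In case (b) it follows from $|\mathbf N|^k\mathbf 1\le\rho^k\boldsymbol\omega$. These bounds sum over $k\ge0$ to $K^2\|\mathbf P\|$. As $\mathbf M=\sum_{k\ge0}\mathbf N^k\mathbf P$,
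$$\text{every row of }\mathbf M\text{ has norm at most }K^2\|\mathbf P\|.\tag{7}$$

The next lemma compares the clipped iteration with a linear one. It avoids a union bound over the players.

**Lemma 4.** *In $\mathrm{Solve}(\mathbf v,B)$, with $\mathbf v$ possibly random, put $\mathbf z=\mathbf M\mathbf v$, $\mathbf w_0=0$ and $\mathbf w_{t+1}=\mathbf N\mathbf w_t+\lambda B\mathbf P\boldsymbol\xi(t)$. Then each entry of $\mathbf w_t$ has width $B\delta$, and*
$$\|\mathbf x_T-\mathbf z-\mathbf w_T\|_*\le e^{-L}\|\mathbf z\|_*+K\max_{t\le T}\big\|(|\mathbf z+\mathbf w_t|-B\mathbf 1)_+\big\|_* .$$

*Proof.* The width follows from the row bounds above. Put $\mathbf q_t=\mathbf x_t-\mathbf z-\mathbf w_t$. The update reads $\mathbf x_{t+1}=\Pi_B(\mathbf z+\mathbf w_{t+1}+\mathbf N\mathbf q_t)$. Clipping is $1$-Lipschitz in each entry, so
$$|\mathbf q_{t+1}|\le|\mathbf N\mathbf q_t|+(|\mathbf z+\mathbf w_{t+1}|-B\mathbf 1)_+ .$$
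Take norms and iterate, using $\mathbf q_0=-\mathbf z$, $\rho^T\le e^{-L}$ and $\sum_k\rho^k=K$. $\square$

We now follow the three steps of the algorithm. Write $\chi=\ell e^{-L}$. The hypothesis gives $\delta\le1/12$ and $\tau\le2\ell$. By Lemma 3, a variable $w$ of width $2\ell\delta$ satisfies
$$\|(|w|-\tau/3)_+\|_{L^2}\le6\ell\delta e^{-L}\le\chi/2 .\tag{8}$$

*Pilot.* Let $\mathbf w_t$ and $\mathbf q_t$ refer to Step 1. The entries of $\mathbf w_t$ have width $2\ell\delta$. Since $\|\mathbf a^*\|_\infty\le\ell$ and $\tau/3\le\ell$,
$$(|\mathbf a^*+\mathbf w_t|-2\ell\mathbf 1)_+\le(|\mathbf w_t|-\tfrac\tau3\mathbf 1)_+ .$$
Apply Lemma 4 and (8), and note that $\Pi_\ell$ fixes $\mathbf a^*$. We obtain
$$\|\mathbf q_T\|_*\le2K\chi,\qquad|\hat{\mathbf x}-\mathbf a^*|\le|\mathbf w_T|+|\mathbf q_T| .\tag{9}$$
Consequently,
$$\hat c_i\le c_i+\|\hat{\mathbf x}-\mathbf a^*\|_\infty\le c_i+\tfrac\tau3+\big\|(|\mathbf w_T|-\tfrac\tau3\mathbf 1)_+\big\|+\|\mathbf q_T\| .$$
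By (6), (8) and (9), the last two terms together have $L^2$ norm at most $3K^2\sqrt n\,\chi$. Since also $\hat c_i\le\ell$, we get $\|\hat c_i\|_{L^2}\le\bar c_i$.

*Residual.* The target of Step 3 is
$$\mathbf z=\mathbf M\mathbf r=\mathbf a^*-\hat{\mathbf x}+\boldsymbol\gamma,\qquad\boldsymbol\gamma=\frac\sigma{1-3\eta}\sum_i\hat c_i\zeta_i\mathbf m_i .$$
The $\zeta_i$ are independent of the pilot, so
$$\mathbb E\|\boldsymbol\gamma\|^2\le\frac{2\sigma^2}{(1-3\eta)^2}\sum_i\bar c_i^{\,2}\|\mathbf m_i\|^2 .\tag{10}$$
Conditionally on the pilot, each entry of $\boldsymbol\gamma$ has width $2\ell\delta$, by (7) and $\sigma/(1-3\eta)\le2\lambda$. Hence (8) holds for these entries. Moreover, $\|\mathbf z\|_*\le2\ell+2\sqrt2\,\ell\delta\le3\ell$.

*Correction.* Let $\mathbf w_t'$ and $\mathbf q_t'$ refer to Step 3. The entries of $\mathbf w'_t$ have width $\tau\delta\le2\ell\delta$, so (8) holds for them too. By (9),
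$$(|\mathbf z+\mathbf w_t'|-\tau\mathbf 1)_+\le|\mathbf q_T|+(|\mathbf w_T|-\tfrac\tau3\mathbf 1)_++(|\boldsymbol\gamma|-\tfrac\tau3\mathbf 1)_++(|\mathbf w_t'|-\tfrac\tau3\mathbf 1)_+ .$$
The right side has $\|\cdot\|_*$ norm at most $2K\chi+\frac32\chi\le4K\chi$. Lemma 4 now gives $\|\mathbf q_T'\|_*\le3\chi+4K^2\chi\le7K^2\chi$. In addition, $\|\mathbf w_T'\|_*\le\sqrt2\,\tau\delta\le34\ell L\delta^2$.

Finally,
$$\hat{\mathbf x}+\mathbf d-\mathbf a^*=\boldsymbol\gamma+\mathbf w_T'+\mathbf q_T',$$
and the last clipping cannot increase the distance to $\mathbf a^*$. The triangle inequality, (6) and (10) yield (2). $\square$

### D. Proofs of Lemma 1 and Corollary 1

For Lemma 1(i), let $\boldsymbol\omega=(\mathbf I-|\mathbf G|)^{-1}\mathbf 1\in[1,K]^n$. Then $|\mathbf G|\boldsymbol\omega=\boldsymbol\omega-\mathbf 1\le\rho\boldsymbol\omega$. If $\mathbf G\ge0$ and $\mathbf M\ge0$, then $\boldsymbol\omega=\mathbf M\mathbf 1$ satisfies $\boldsymbol\omega=\mathbf 1+\mathbf G\boldsymbol\omega\ge\mathbf 1$. The same inequality then holds, and it shows that the spectral radius of $\mathbf G$ is below $1$.

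For (ii), expanding the square gives $\|\mathbf N\mathbf x\|^2\le(1-\alpha^2/\Lambda^2)\|\mathbf x\|^2\le\rho^2\|\mathbf x\|^2$.

For (iii), all noises in Step 0 have magnitude at most $4L\sigma/\eta$, except with probability at most $n^2e^{-4L}\le e^{-2L}$. On this event, $\hat{\mathbf G}-\mathbf G$ vanishes outside the support of $\mathbf G$ and has entries of magnitude at most $8L\sigma/\eta$. Bounding its row and column sums gives
$$\|\hat{\mathbf G}-\mathbf G\|\le8\Delta L\sigma/\eta\le1/(3\|\mathbf M\|).$$
A Neumann series shows that $\mathbf I-\hat{\mathbf G}$ is invertible and $\|\mathbf P\|\le\frac32\|\mathbf M\|$. Then $\mathbf N=\mathbf P(\mathbf G-\hat{\mathbf G})$ has norm at most $\frac12$.

In Corollary 1, $\delta=O(L\sigma^{2/3})$, so Theorem 3 applies for small $\sigma$. Insert $\bar c_i\le\ell$, $e^{-L}=\sigma^2$ and $(1-3\eta)^{-1}\le1+6\eta$ in (2). By (7), $\|\mathbf M\|_F\le\sqrt nK^2p$, and both claims follow for $\sigma\le\sigma_0$. For $\sigma>\sigma_0$, use $\|\hat{\mathbf a}-\mathbf a^*\|^2\le4n\ell^2$. $\square$

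### E. Proof of Theorem 4

We choose one parameter for each player. If $c_i=1$, choose $b_i$ and put $\tilde c_i=1$. Otherwise choose $g_{ij}$ for some $j\ne i$ with $|a_j^*|=c_i$, and put $\tilde c_i=a_j^*$.

Add $t_i\in[0,W]$ to the chosen parameters. Let $\mathbf E$ be the resulting change in $\mathbf G$, and let $\mathbf a(\mathbf t)$ be the new target. It exists because $\|\mathbf M\mathbf E\|_\infty\le\kappa W\le\frac12$. Subtracting the two equilibrium equations gives
$$\mathbf a(\mathbf t)-\mathbf a^*=\sum_it_i\tilde c_i\mathbf m_i+\mathbf M\mathbf E\,(\mathbf a(\mathbf t)-\mathbf a^*).$$
Thus $\|\mathbf a(\mathbf t)-\mathbf a^*\|_\infty\le2\kappa cW$, and the last term has Euclidean norm at most $2\sqrt n\,\kappa^2cW^2$.

Apply Lemma 2 with $\mathbf v_i=\tilde c_i\mathbf m_i$ and $\psi=\hat{\mathbf a}-\mathbf a^*$, so that $2A=\Phi$ and $\bar\nu=\nu$. The triangle inequality in $L^2$ gives the stated bound for the error averaged over the prior, and hence for the supremum.

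All perturbations are nonnegative, and the new inverse is $\sum_{k\ge0}(\mathbf M\mathbf E)^k\mathbf M$. The conditions $\mathbf b\ge0$ and $\mathbf M\ge0$ are therefore preserved. $\square$

### F. Proof of Theorem 5

Let $W=\sigma^{2/3}$. Implied constants depend on $\mathcal D$ in case (i), and only on $K_0$ and $\ell_0$ in case (ii).

Since $\mathbf h_i^\top\mathbf m_i=1$, we have $\|\mathbf m_i\|\ge1/\|\mathbf h_i\|$. In case (ii), $\|\mathbf h_i\|\le1+K_0$ and $\kappa\le K_0$. In both cases, therefore,
$$n=O(\Phi),\qquad\kappa=O(1),\qquad c=O(1).\tag{11}$$

*Lower bound.* If $\epsilon>\nu$, the left side of (3) is negative. Otherwise Theorem 4 applies for small $\sigma$. We have $\sigma/W=\sigma^{1/3}$, and by (11) the subtracted term is $O(\sigma^{1/3})\,\sigma\sqrt\Phi$. This proves the left inequality in (3).

*Stability of $\Phi$.* Let $\mathcal D'\in\mathbb U(\mathcal D,W)$, and mark its quantities with primes. For $\kappa W\le\frac12$ we have $\|\mathbf M'\|_\infty\le2\kappa$, and
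$$\mathbf M'-\mathbf M=\mathbf M(\mathbf G'-\mathbf G)\mathbf M',\qquad \mathbf a^*(\mathcal D')-\mathbf a^*=\mathbf M'\big(\mathbf b'-\mathbf b+(\mathbf G'-\mathbf G)\mathbf a^*\big).$$
The $\infty$-norms of these differences are at most $2\kappa^2W$ and $2\kappa cW$. Now $\sqrt{\Phi/2}=\|\mathbf M\,\mathrm{diag}(c_i)\|_F$ and $\|\cdot\|_F\le\sqrt n\|\cdot\|_\infty$. So $\sqrt{\Phi/2}$ changes by at most $6\sqrt n\,\kappa^2cW$. By (11),
$$\Phi'=(1+O(W))\,\Phi .\tag{12}$$

*Upper bound.* Take $\eta=\sigma^{1/3}$ and $L=2\ln(n/\sigma)$.

In case (ii), omit Step 0 and take $\mathbf P=\mathbf I$, $K=2K_0$ and $\ell=\ell_0+1$. Let $\boldsymbol\omega$ be the vector from Lemma 1(i) for $\mathcal D$. If $W\le1/(2K_0^2)$, then
$$|\mathbf G'|\boldsymbol\omega\le(1-1/K_0+WK_0)\,\boldsymbol\omega\le(1-1/K)\,\boldsymbol\omega .$$
So Assumptions 1 and 2 hold throughout the neighborhood for small $\sigma$. We have $\delta=O(L\sigma^{2/3})$, and thus $\delta\le1/(12L)$ when $\sigma L^9$ is small. In (2) for $\mathcal D'$, we have $\bar c_i'\le c_i'+O(L^2\sigma^{2/3})$, and the last term is $O(\sqrt n\,L^3\sigma^{4/3})$. By (11) and (12), the root-mean-square error is at most $\sigma\sqrt\Phi\,(1+O(\sigma^{1/3}L^3))$.

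In case (i), run Step 0 and take $\ell=L$. For small $\sigma$, Assumption 1 and the hypotheses of Lemma 1(iii) with $\Delta=n$ hold throughout the neighborhood. Condition on a successful outcome of Step 0. Then $\|\mathbf P\|=O(1)$ and the later noises remain independent, so the preceding calculation applies with one more factor $\ell=L$. An unsuccessful outcome adds at most $4n\ell^2e^{-2L}=O(L^2\sigma^4)$ to the mean-square error.

In both cases the algorithm is private by Theorem 2. This proves the right inequality in (3). $\square$

### G. Proof of Theorem 6

Put
$$g=\min\{\tfrac12,\tfrac\sigma4\ln(n\sigma)\},\qquad k=\lfloor1/(2g)\rfloor\ge1/(4g),\qquad J=\big\lfloor\lceil n/2\rceil/k\big\rfloor .$$
Since $n\sigma\ge500$ and $\sigma\le1$, we have $ng\ge n\sigma/2$. Hence $J\ge ng-1\ge n\sigma/4$.

Choose a set $S$ of $\lceil n/2\rceil$ players, and $k$ disjoint blocks of size $J$ inside it. Players in $S$ have zero rows in $\mathbf G$, and their $b_j$ are uniform on $\{0,\frac12\}$. Each player $i\notin S$ has $b_i=0$ and puts weight $g$ on one uniformly chosen member of each block. All choices are independent. These games lie in $\mathbb D_0$. For $i\notin S$ we have $a_i^*=\mathbf g_i^\top\mathbf b_S$, where $\mathbf g_i=(g_{ij})_{j\in S}$.

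Fix $i\notin S$, and let $Y_i$ be her message. Changing her choice in one block moves her data by $2g$ in $\ell_1$. Since $\mathbb D_0$ is convex, we may apply privacy $\lceil2g/\mu\rceil$ times along the connecting segment. The likelihood of $Y_i$ thus changes by a factor at most $e^{2g/\sigma+\epsilon}\le e\sqrt{n\sigma}$.

Given $Y_i$, each member of a block therefore has posterior probability at most $e\sqrt{n\sigma}/J\le4e/\sqrt{500}<\frac12$. It follows that $\boldsymbol\Sigma_i=\mathrm{Cov}(\mathbf g_i\mid Y_i)$ has trace at least $kg^2/2\ge g/8$.

The pair $(\mathbf g_i,Y_i)$ is independent of $\mathbf b_S$ and the other players' messages. Even an estimator that is told $\mathbf b_S$ thus has
$$\mathbb E(\hat a_i-a_i^*)^2\ge\mathbb E\big[\mathbf b_S^\top\boldsymbol\Sigma_i\mathbf b_S\big]\ge\tfrac1{16}\,\mathbb E\,\mathrm{tr}\,\boldsymbol\Sigma_i\ge\frac g{128},$$
where we used $\mathbb E\,\mathbf b_S\mathbf b_S^\top=\frac1{16}(\mathbf I+\mathbf 1\mathbf 1^\top)$. Sum over the $\lfloor n/2\rfloor\ge n/3$ players outside $S$, and use $g\ge\frac14\min\{1,\sigma\ln(n\sigma)\}$. $\square$

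## VI. Conclusions

For small $\mu/\epsilon$ and $\epsilon=o(\nu)$, the optimal error of private equilibrium seeking over public channels is $(\mu/\epsilon)^2\Phi$ to first order. Residual correction attains this value, while one-shot perturbation can miss it by an unbounded factor.

We have not optimized the remainder terms, and their dependence on $K$ is large. For strongly monotone games that are not stable, the $O(n\sigma^2)$ bound is uniform in $n$, but exact optimality is proved only for each fixed game. The exact constant when $\epsilon$ is comparable to $\nu$ also remains open.
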